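# Sequential Experiments Determined by Their Fixed Size Experiments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when an i.i.d. sequence with finitely many hypotheses can be recovered, as a sequential experiment, from its fixed size experiments. The question is answered for every one-parameter exponential family and for almost every finite experiment.

## INTRODUCTION

Let $X_1,X_2,\ldots$ be i.i.d. observations. Let $Y_1,Y_2,\ldots$ be another sequence, possibly dependent, with the same parameter set $\Theta$. Call the second sequence an *imitation* of the first if, for each $n$, the experiments $(X_1,\ldots,X_n)$ and $(Y_1,\ldots,Y_n)$ are equivalent in Blackwell's sense. No decision problem with a sample size fixed in advance can tell them apart. We call $\{X_i\}$ *rigid* if no sequential problem can tell it from any of its imitations either. Which i.i.d. sequences are rigid?

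The question comes from Greenshtein [6]. His Theorem 4.1 passes from fixed size comparisons to sequential comparison when every stage has a boundedly complete sufficient statistic. It implies that an exponential family is rigid if $\Theta$ has an interior point. For finite $\Theta$ its hypothesis always fails, because the minimal sufficient statistic at stage $n$ takes at least $n+1$ values. One might then expect rigidity to fail too. In fact finitely many hypotheses often suffice, and in one-parameter families the number needed can be found exactly.

Later work relates fixed size comparisons to additively separable problems (Whitmeyer and Williams [14]), compares sequences in discounted problems (Renou and Venel [12]), and ranks i.i.d. sources under optional stopping (Li and Liu [11]). The nearest probabilistic question concerns "fake" martingales, which have the marginals of a given martingale but a different law. See Hamza and Klebaner [7], Hobson [9], and Beiglböck et al. [1]. That question corresponds to two hypotheses. With $k$ hypotheses, $k-1$ likelihood ratios must remain martingales simultaneously. We know of no earlier treatment of rigidity for finite $\Theta$.

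Section 1 restates the problem in terms of likelihood ratios, and Section 2 gives two examples. Section 3 constructs imitations from a positivity theorem of Handelman. Section 4 contains the two main theorems.

The first concerns a one-parameter exponential family with $k$ hypotheses. It is rigid if and only if $k\ge 2\alpha$, where $\alpha$ is the largest number of pairwise nonadjacent points in its support. The positions of the hypotheses are irrelevant.

The second concerns families of any dimension. For almost every $\Theta$, rigidity holds if and only if adjoining one fictitious hypothesis makes a certain one-step moment problem determinate. In this sense all the fixed size experiments together are worth exactly one more hypothesis. Section 5 applies the theorems to dichotomies and to binomial and multinomial sampling.

## Section 1: Formulation of the Problem

Throughout, $\Theta$ has $k$ elements, $2\le k<\infty$, and sample spaces are standard Borel. The laws $P_\theta$ of $X_1$ are distinct and mutually absolutely continuous.

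We use the randomization criterion of [6, Theorem 2.1a]. The sequence $\{X_i\}$ is *sequentially sufficient* for $\{Y_i\}$ if there are kernels
$$\delta_n(dy_n\mid x_1,\ldots,x_n,y_1,\ldots,y_{n-1}),$$
free of $\theta$, which produce the law of $\{Y_i\}$ under every $\theta$. Two sequences are *sequentially equivalent* if each is sequentially sufficient for the other, and *incomparable* if neither is.

**Definition 1:** $\{X_i\}$ is rigid if every imitation is sequentially equivalent to it.

Fix $\theta_0\in\Theta$. Let $L_n^X\in\mathbb R^\Theta$ be the vector of log likelihood ratios of $(X_1,\ldots,X_n)$ against $\theta_0$, with $L_0^X=0$. Unless otherwise stated, probabilities are computed under $\theta_0$.

By Blackwell's theorem [2], two experiments with finite $\Theta$ are equivalent exactly when their standard measures agree. So $\{Y_i\}$ is an imitation if and only if, for each $n$, the laws of $(Y_1,\ldots,Y_n)$ are mutually absolutely continuous and $L_n^Y$ has the law of $L_n^X$.

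**Lemma 1:** Let $\{Y_i\}$ be an imitation.

(i) Suppose that for each $n\ge0$ the increment $L^Y_{n+1}-L^Y_n$ is independent of $(Y_1,\ldots,Y_n)$ and has the law of $L^X_1$. Then the two sequences are sequentially equivalent.

(ii) If the processes $(L_n^X)$ and $(L_n^Y)$ have different laws, the two sequences are incomparable.

**Proof:** (i) The likelihood ratio at stage $n+1$ is the one at stage $n$ times a function of the increment. Hence under each $\theta$ the increment is independent of the past and has the $P_\theta$-law of $L_1^X$. For the same reason, the conditional law of $Y_{n+1}$ given the past and the increment is free of $\theta$. Taking these conditional laws as kernels shows that $\{Y_i\}$ is sequentially equivalent to its sequence of increments. The same holds for $\{X_i\}$, and the two sequences of increments have the same laws.

(ii) Suppose $\{Y_i\}$ is produced from $\{X_i\}$ by kernels $\delta_n$. The joint experiment up to stage $n$ has likelihood ratio $\exp L_n^X$. Therefore, coordinatewise,
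$$\exp L_n^Y=E(\exp L_n^X\mid Y_1,\ldots,Y_n).$$
Since $L_n^X$ and $L_n^Y$ have the same law, equality holds in Jensen's inequality for the square root. Thus $L_n^X=L_n^Y$ a.s. for all $n$, a contradiction. The other direction is symmetric. □

Call $X_1$ *complete* if $L_1^X$ is boundedly complete.

**Lemma 2:** If $X_1$ is not complete, then $\{X_i\}$ has an incomparable imitation.

**Proof:** We may take $X_1=L_1^X$. Choose $h$, not a.s. zero, with $|h|\le1$ and $E_\theta h(X_1)=0$ for all $\theta$. Choose a set $U$ with $0<P_{\theta_0}(U)<1$. Under $\theta$, give $\{Y_i\}$ the density
$$1+\bigl(1_U(y_1)-1_U(y_2)\bigr)h(y_3)$$
with respect to $P_\theta^\infty$. Then $L_n^Y=Y_1+\cdots+Y_n$. The law of $(Y_1,Y_2)$ is unchanged. For $n\ge3$ the law of the sum is unchanged, because the added term is antisymmetric in $y_1,y_2$. The law of the process has changed, so Lemma 1(ii) applies. □

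Given $k+1$ disjoint events of positive probability, some nontrivial combination of their indicators has mean zero under every $\theta$. So if $X_1$ is complete, $L_1^X$ takes at most $k$ values. Only finite experiments remain to be studied.

## Section 2

The first example shows how rigidity can hold although the later stages are not complete. The second shows that completeness of $X_1$ is not enough.

**Example 1:** Toss a coin once at each stage, with $p\in\{1/2,2/3\}$. The likelihood ratio of an imitation determines a statistic $S_n$ which is Binomial$(n,p)$. Put $\Delta=S_{n+1}-S_n$ and compute under $p=1/2$. The martingale property of the likelihood ratio gives $E(2^\Delta\mid\text{past})=3/2$. The marginals give $E4^{S_n}=(5/2)^n$. Hence
$$E\bigl[4^{S_n}(2^\Delta-1)(2^\Delta-2)\bigr]=(5/2)^n\left(\tfrac52-\tfrac92+2\right)=0.$$
The integrand is nonnegative because $\Delta$ is an integer. So $\Delta\in\{0,1\}$, and both values have conditional probability $1/2$. By Lemma 1.1 the sequence is rigid. Here $4^{S_n}$ plays the part of the likelihood ratio of a third hypothesis, $p=4/5$.

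**Example 2:** Toss the coin twice at each stage, with $p\in\{1/3,1/2,2/3\}$. Define another sequence by
$$P_p(S_1=i,\ S_2=j)=\tfrac17\,b_{ij}\,p^j(1-p)^{4-j},\qquad
(b_{ij})=\begin{pmatrix}5&21&0&2&0\\2&7&35&12&0\\0&0&7&14&7\end{pmatrix},$$
where $0\le i\le2$ and $0\le j\le4$. After stage 2 use ordinary tosses. For each of the three values of $p$, the row sums are Binomial$(2,p)$ and the column sums are Binomial$(4,p)$. Also $S_2$ is sufficient for $(S_1,S_2)$. This is therefore an imitation, and it is incomparable with coin tossing by Lemma 1.1.

An ordinary sequential test detects the difference. Test $p=1/3$ against $p=2/3$ in at most two stages, with equal priors, zero-one loss, and cost $c$ for the second stage. The final likelihood ratio is $4^{S_2-2}$. With real tosses, the least possible error is attained by continuing only when $S_1=1$. With the imitation one must also continue when $S_1=0$. For small $c>0$ the imitation has the larger Bayes risk.

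## Section 3

Suppose $L_1^X$ takes finitely many values. Subtract one of them from all, and identify the group generated by the differences with $\mathbb Z^r$. The experiment takes the form
$$P_\theta(z)=\mu(z)e^{\theta\cdot z}/\hat\mu(\theta),\qquad z\in A,\quad \theta\in\Theta\subset\mathbb R^r. \tag{1}$$
Here $A$ is finite, contains $0$ and generates $\mathbb Z^r$, and $\mu$ is positive exactly on $A$. For finitely supported $f$ we write $\hat f(\eta)=\sum_z f(z)e^{\eta\cdot z}$. By construction,
$$z\mapsto\bigl((\theta-\theta_0)\cdot z\bigr)_{\theta\in\Theta}\quad\text{is injective on }\mathbb Z^r. \tag{2}$$

Let $C$ be the convex cone of finitely supported $\psi:\mathbb Z^r\to\mathbb R$ such that
$$\hat\psi=0\ \text{ on }\Theta,\qquad \psi\ge0\ \text{ outside }A.$$
For finite $J\supset A$, let $C_J$ be the polyhedral cone of those $\psi\in C$ supported by $J$.

In this section we assume (1), (2) and completeness. Completeness means that every nonzero $\psi\in C$ has a positive entry outside $A$. In particular, a sum of nonzero elements of $C$ is nonzero.

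**Lemma 1:** $\{X_i\}$ fails to be rigid if and only if there is a finite family $\varphi_x\in C$, indexed by points $x\in\mathbb Z^r$ and not all zero, with
$$\sum_x e^{\eta\cdot x}\hat\varphi_x(\eta)=0\qquad\text{for all }\eta\in\mathbb R^r. \tag{3}$$
In that case there is an incomparable imitation which is a Markov chain.

**Proof:** Translate $\Theta$ by $-\theta_0$, and multiply $\mu$ and the elements of $C$ by $e^{\theta_0\cdot z}$. This does not affect the solvability of (3). So we may assume $\theta_0=0$ and $\mu=P_0$.

For an imitation, (2) gives a unique adapted $S_n$, with law $\mu^{*n}$, such that $L_n^Y(\theta)=\theta\cdot S_n-n\log\hat\mu(\theta)$. Let $\nu_n$ be the conditional law of $S_{n+1}-S_n$ given $Y_1,\ldots,Y_n$. It is supported by a fixed finite set. The likelihood ratios are martingales, so $\hat\nu_n=\hat\mu$ on $\Theta$, and $\nu_n-\mu\in C$ a.s.

If the imitation is not sequentially equivalent to $\{X_i\}$, Lemma 1.1 gives an $n$ with $P(\nu_n\ne\mu)>0$. Put $\varphi_x=E[(\nu_n-\mu)1_{\{S_n=x\}}]$. These belong to $C$, and by completeness they are not all zero. The left side of (3) equals
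$$Ee^{\eta\cdot S_{n+1}}-\hat\mu(\eta)Ee^{\eta\cdot S_n}=0.$$

Conversely, suppose (3) holds. It still holds if all the indices $x$ are translated by one vector. Write each index as $x^+-x^-$, where $x^\pm$ are sums of elements of $A$, and translate by the sum of all the $x^-$. Since $0\in A$, all indices now lie in the support of $\mu^{*n}$ for some $n$.

Let $(S_i)$ be a random walk with step law $\mu$, except that from $S_n=x$ the next step has law
$$\mu+\varepsilon\varphi_x/\mu^{*n}(x).$$
For small $\varepsilon>0$ this is a probability law. By (3), $\sum_x\varphi_x(y-x)=0$ for every $y$, so all marginals are unchanged. Under $\theta$, multiply the probability of each step $z$ by $e^{\theta\cdot z}/\hat\mu(\theta)$. The results are probabilities because $\hat\varphi_x(\theta)=0$. This defines an imitation, which is incomparable by (2) and Lemma 1.1. □

Consider the following condition.

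**(D)** For every finite $J\supset A$ there is an $\eta\in\mathbb R^r$ such that $\mu$ is the only nonnegative measure on $J$ whose transform agrees with $\hat\mu$ on $\Theta\cup\{\eta\}$.

Equivalently, $\hat\psi(\eta)\ne0$ for every nonzero $\psi\in C_J$. To see this, pass from a second measure $\nu$ to $\nu-\mu$, and from $\psi$ to $\mu+\varepsilon\psi$.

**Corollary 1:** Condition (D) implies rigidity.

**Proof:** Given a solution of (3), let $J$ contain all the supports and take $\eta$ from (D). Then $\sum_xe^{\eta\cdot x}\varphi_x$ is a nonzero element of $C_J$ whose transform vanishes at $\eta$, a contradiction. □

To solve (3) we will patch together local solutions, including solutions at infinity. This way of finding positive elements of a module follows Einsiedler, Mouat and Tuncel [5]. It rests on the following result.

**Theorem 1** (Handelman [8]; see also [4]): Let $f:\mathbb Z^r\to\mathbb R$ be nonzero and finitely supported. Suppose that for every nonempty face $\Phi$ of the convex hull of its support, including the hull itself, $\widehat{f1_\Phi}>0$ on $\mathbb R^r$. Then $g*f\ge0$ for some finitely supported $g\ge0$, $g\neq0$.

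Let $B$ be the set of functions $\hat f/\hat g$ with $g\ge0$, $g\ne0$ and $\sup\widehat{|f|}/\hat g<\infty$. It is an algebra of bounded functions on $\mathbb R^r$ containing the constants. Let $K$ be the closure of the image of $\mathbb R^r$ under $\eta\mapsto(h(\eta))_{h\in B}$, in the product topology. Then $K$ is compact, and $B$ is dense in the continuous functions on $K$ by the Stone–Weierstrass theorem.

Limits $\eta\to\chi\in K$ are taken along nets in $\mathbb R^r$. Since $e^{\eta\cdot z}/(1+e^{\eta\cdot z})$ belongs to $B$, the limit
$$\rho_\chi(z)=\lim_{\eta\to\chi}\eta\cdot z\in[-\infty,\infty]$$
exists. The points where $\rho_\chi$ is finite form an open copy of $\mathbb R^r$ in $K$. For $\psi\ne0$ put $\psi^*=\hat\psi/\widehat{|\psi|}\in B$.

**Definition 1:** A point $\chi\in K\setminus\Theta$ is *balanced* if $\psi^*(\chi)$ takes both positive and negative values as $\psi$ ranges over $C\setminus\{0\}$. A point $\theta\in\Theta$ is *balanced* if for every $u\ne0$ some $\psi\in C$ has $u\cdot\nabla\hat\psi(\theta)<0$.

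**Lemma 2:** If all points of $K$ are balanced, then $\{X_i\}$ is not rigid.

**Proof:** By compactness of the unit sphere, there are $\delta>0$ and finitely many nonzero $\psi_j\in C$ with
$$\min_j\,u\cdot\nabla\hat\psi_j(\theta)\le-\delta|u|\qquad(u\in\mathbb R^r,\ \theta\in\Theta). \tag{4}$$
Apply (4) to $u$ and $-u$. By Taylor's formula, the $\psi_j^*$ take both signs at each point of a punctured neighborhood of $\Theta$. By compactness of $K$, we can enlarge the family to $\psi_1,\ldots,\psi_N$ taking both signs at every point of $K\setminus\Theta$.

Consider the $B$-module
$$\mathcal M=\Bigl\{h\in B^N:\ \sum_j h_j\psi_j^*=0\Bigr\}.$$
We claim that for each $\chi\in K$, some $h\in\mathcal M$ has all its coordinates positive at $\chi$.

If $\chi\notin\Theta$, choose $c_j>0$ with $\sum c_j\psi_j^*(\chi)=0$, and number the family so that $\psi_1^*(\chi)>0$. Take $h_j=c_j\psi_1^*$ for $j>1$ and $h_1=-\sum_{j>1}c_j\psi_j^*$. Then $h\in\mathcal M$ and $h_j(\chi)=c_j\psi_1^*(\chi)>0$ for all $j$.

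If $\chi=\theta\in\Theta$, then by (4) the gradients $\nabla\hat\psi_j(\theta)$ generate $\mathbb R^r$ as a cone. So there are $c_j>0$ with $\sum c_j\nabla\hat\psi_j(\theta)=0$. The transforms form a ring of Laurent polynomials. Let $\mathfrak m$ be its maximal ideal at $\theta$, and let $I$ be the ideal generated by the $\hat\psi_j$. Since the gradients span, $\mathfrak m=I+\mathfrak m^2$. Nakayama's lemma gives $q$ with $q(\theta)=1$ and $q\mathfrak m\subset I$. As $\sum c_j\hat\psi_j\in\mathfrak m^2$, we obtain
$$\sum_j(qc_j-b_j)\hat\psi_j=0\qquad\text{with }b_j\in\mathfrak m.$$
Take $h_j=(qc_j-b_j)\widehat{|\psi_j|}/\hat g$, where $g$ dominates the absolute coefficients of all the numerators. Then $h\in\mathcal M$ and $h_j(\theta)>0$. This proves the claim.

Cover $K$ by finitely many open sets, on the $i$th of which some $h^{(i)}\in\mathcal M$ is positive. For a subordinate partition of unity $(\pi_i)$, all coordinates of $\sum\pi_ih^{(i)}$ are positive on $K$. Approximating the $\pi_i$ by elements of $B$ gives $h\in\mathcal M$ with all coordinates positive on $K$.

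Write $h_j=\hat f/\hat g$ as in the definition of $B$. Then $\hat f\ge c\widehat{|f|}$ for some $c>0$. If $v$ exposes a face $\Phi$, evaluate this inequality at $\eta+tv$ and let $t\to\infty$. The leading terms give $\widehat{f1_\Phi}\ge c\,\widehat{|f|1_\Phi}>0$. By Theorem 1, $h_j$ is a quotient of transforms of nonzero nonnegative functions.

Clearing denominators gives $\sum\hat g_j\hat\psi_j=0$ with $g_j\ge0$, $g_j\ne0$. Now $\varphi_x=\sum_jg_j(x)\psi_j$ solves (3), and these are not all zero by completeness. □

## Section 4

Let $P_\theta(dx)\propto e^{\theta x}\mu(dx)$ be a nondegenerate exponential family on $\mathbb R$ with support $A$. Translate so that $0\in A$.

If $A$ is infinite, put $\alpha=\infty$. Otherwise let $G$ be the additive group generated by $A$. Call two points of $A$ *adjacent* if no point of $G$ lies strictly between them. Let $\alpha$ be the largest number of pairwise nonadjacent points of $A$. Thus $\alpha=|A|$ if $G$ is dense. If $G$ is a lattice and the maximal runs of consecutive lattice points in $A$ have lengths $n_i$, then $\alpha=\sum\lceil n_i/2\rceil$.

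**Theorem 1:** Let $\Theta$ be any $k\ge2$ points of the natural parameter space. Then $\{X_i\}$ is rigid if and only if $k\ge2\alpha$. If $k<2\alpha$, it has an incomparable imitation.

We will use Descartes' rule: for $x_0<\cdots<x_s$, a nonzero sum $\sum c_ie^{\lambda x_i}$ has at most as many real zeros, with multiplicity, as $(c_i)$ has sign changes. The count $2\alpha$ is a form of the classical index of a representing measure; see Karlin and Studden [10].

For finite $A$, write $G=\{\ell\cdot z:z\in\mathbb Z^r\}$, where $\ell$ has rationally independent coordinates. The family then has the form (1) with parameters $\theta\ell$, and (2) holds. We order $\mathbb Z^r$ by the values $\ell\cdot z$. When $r>1$, most points of $K$ lie off the line $\mathbb R\ell$. The next lemma deals with them.

**Lemma 1:** Let $\rho:\mathbb Z^r\to[-\infty,\infty]$ be a pointwise limit of linear functions. One of the following holds.

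(i) $\rho(z)=\lambda\,\ell\cdot z$ for some $\lambda\in[-\infty,\infty]$ and all $z\neq0$.

(ii) For every $a\in\mathbb Z^r$, every $M>0$ and every nonempty open interval $I$, there are $z^+,z^-$ with $\ell\cdot z^\pm\in I$, $\rho(z^+-a)>M$ and $\rho(z^--a)<-M$.

**Proof:** Suppose there are $u,v$ with $\ell\cdot u>0>\ell\cdot v$ and $\rho(u),\rho(v)<0$. For positive integers $n,n'$ we have $\rho(nu+n'v)<0$, so $nu+n'v\ne0$. Hence $\ell\cdot u/\ell\cdot v$ is irrational. Every interval therefore contains numbers $\ell\cdot(nu+n'v)$ with $n,n'$ arbitrarily large. Points of the form $a\mp(nu+n'v)$ give (ii).

Otherwise, replacing $\rho$ by $-\rho$ if necessary, $\rho(z)\ge0$ whenever $\ell\cdot z>0$. If all these values are infinite, (i) holds with $\lambda=\infty$. If not, take $w$ with $\ell\cdot w>0$ and $\rho(w)<\infty$. For integers $n>0$ and $n'$, the inequality $n\,\ell\cdot z<n'\,\ell\cdot w$ implies $n\rho(z)\le n'\rho(w)$. The same holds with both inequalities reversed. This gives (i) with $\lambda=\rho(w)/(\ell\cdot w)$. □

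**Proof of Theorem 1:** If $A$ is infinite, Lemma 1.2 applies. Assume $A$ is finite.

Suppose $k\ge2\alpha$. Taking every second point of $A$ shows that $|A|\le2\alpha\le k$. So $X_1$ is complete, by Descartes' rule. Fix a real $\lambda\notin\Theta$. A nonzero $\psi\in C$ with $\hat\psi(\lambda\ell)=0$ would have at least $k+1\ge2\alpha+1$ sign changes. It would then have $\alpha+1$ negative entries separated by positive ones. Negative entries lie in $A$, so this contradicts the definition of $\alpha$. Hence (D) holds, and Corollary 3.1 gives rigidity.

Now suppose $k<2\alpha$. By Lemma 1.2 we may assume completeness. By Lemmas 3.1 and 3.2, it is enough to show that every point of $K$ is balanced.

Any $k+1$ points support a nonzero $\psi$ with $\hat\psi(\theta\ell)=0$ for all $\theta\in\Theta$. Call it an *alternant*. By Descartes' rule it is unique up to a scalar, and its entries alternate strictly in sign. Also the only zeros of $\lambda\mapsto\hat\psi(\lambda\ell)$ are the points of $\Theta$, and they are simple.

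An alternant has at most $\lceil(k+1)/2\rceil\le\alpha$ negative entries, so these can be placed in $A$. Thus $C$ contains alternants $\psi_+,\psi_-$ with opposite sign patterns. Along $\mathbb R\ell$, their transforms have opposite signs off $\Theta$ and derivatives of opposite signs on $\Theta$.

When $G$ is dense, we also use the following freedom. Given $a\in A$, choose an alternant in $C$ with $\psi(a)=-1$. By Cramer's rule its entries depend continuously on the positions $\ell\cdot z$ of its support. Keep the negative points fixed. There is then a constant $Q$ such that each positive point can be moved anywhere within a small interval, while all entries keep their signs and have moduli in $[1/Q,Q]$.

*Points outside the parameter set.* Apply Lemma 1 to $\rho_\chi$. In case (i) with $\lambda$ finite, $\chi=\lambda\ell$, and $\psi_\pm^*(\chi)$ have opposite signs. If $\lambda=\infty$ or $\lambda=-\infty$, then $\psi^*(\chi)$ is the sign of the last or the first entry of $\psi$. Again $\psi_\pm$ give opposite signs.

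In case (ii), $G$ is dense. Passing to a subnet, let one $a\in A$ maximize $\eta\cdot a$ as $\eta\to\chi$. Use the movable alternant with $\psi(a)=-1$, and divide its transform by $e^{\eta\cdot a}$. The total modulus of the negative terms has a limit in $[1,kQ]$. If the positive points are of the form $z^-$, the positive terms have limit at most $kQe^{-M}$. If they are of the form $z^+$, the limit is at least $e^M/Q$. For large $M$ these two choices give both signs of $\psi^*(\chi)$.

*Points $\theta\ell$ of the parameter set.* Given $u\ne0$, apply Lemma 1 to $\rho(z)=u\cdot z$. In case (i), $u$ is a multiple of $\ell$, and one of $\psi_\pm$ serves. In case (ii), take a movable alternant with positive points $z^-$. Since $\hat\psi(\theta\ell)=0$,
$$u\cdot\nabla\hat\psi(\theta\ell)=\sum_z\psi(z)e^{\theta\ell\cdot z}\rho(z-a).$$
As $M\to\infty$, the negative points make a bounded contribution, and the contribution of the positive points tends to $-\infty$. So $\theta\ell$ is balanced. □

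For families of any dimension, the sufficient condition (D) is almost always necessary.

**Theorem 2:** Fix $A$ and $\mu$ as in (1), and fix $k\ge2$. For Lebesgue almost every $(\theta_1,\ldots,\theta_k)\in(\mathbb R^r)^k$, the sequence $\{X_i\}$ is rigid if and only if (D) holds. For these parameters, failure of (D) yields an incomparable imitation.

We first describe the null set to be removed. For finite $Z\supset A$, work in $\mathbb R^Z$. Write $e_\theta(z)=e^{\theta\cdot z}$, and put
$$E=\operatorname{span}(e_{\theta_1},\ldots,e_{\theta_k}),\qquad V_\theta=\{(b+u\cdot z)e_\theta:\ b\in\mathbb R,\ u\in\mathbb R^r\}.$$
Since $A$ affinely spans $\mathbb R^r$, $\dim V_\theta=r+1$. The differentiation argument in the next proof is the one behind Terracini's lemma and the trisecant lemma of projective geometry.

**Lemma 2:** For almost every $(\theta_1,\ldots,\theta_k)$, condition (2) holds, and so do the following, for all finite $Z\supset A$ and all $i\ne j$.

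(i) $\dim E=\min(|Z|,k)$ and $\dim(E+V_{\theta_i})=\min(|Z|,k+r)$.

(ii) $\dim(E+V_{\theta_i}+V_{\theta_j})\ge\min(|Z|,k+r+1)$.

(iii) If $\emptyset\ne H\subset Z$ and $\sum_s a_se_{\theta_s}=c1_He_\xi$ on $Z$, with $\xi\in\mathbb R^r$ and $a_ia_jc\ne0$, then $E+1_HV_\xi=\mathbb R^Z$.

**Proof:** Condition (2) excludes countably many hyperplanes. There are only countably many choices of $Z,H,i,j$, so we may fix them.

Let $U$ be a proper subspace of $\mathbb R^Z$. A nonzero $\psi\perp U$ has a nonzero analytic transform, so $e_\theta\notin U$ for almost every $\theta$. If $U$ has codimension at least two, take independent $\psi_1,\psi_2\perp U$. The ratio of their transforms is not constant, so $\hat\psi_1\nabla\hat\psi_2-\hat\psi_2\nabla\hat\psi_1\ne0$ almost everywhere. At such a point $\theta$, the two functionals are independent on $V_\theta$, so $\dim(U+V_\theta)\ge\dim U+2$. Start from $\{0\}$ or $V_{\theta_i}$, add $V_{\theta_j}$ in the case of (ii), and then add the remaining $e_{\theta_s}$ one at a time. Fubini's theorem gives (i) and (ii).

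Consider the tuples $(\theta_1,\ldots,\theta_k,a,c,\xi)$ violating (iii). They form a semialgebraic set once the coordinates of the $\theta_s$ and of $\xi$ are exponentiated. Suppose its projection onto the $\theta$'s has positive measure. The projection is semialgebraic, so it has interior points. A semialgebraic projection has a semialgebraic section, and such a section is $C^1$ on some open set [13]. On that set, $a,c,\xi$ are $C^1$ functions of the $\theta$'s.

Differentiate the equation in (iii) with respect to $\theta_i$ in a direction $u$, at a point where (ii) holds. This gives $a_i(u\cdot z)e_{\theta_i}\in E+1_HV_\xi$, and similarly for $j$. Hence
$$E+V_{\theta_i}+V_{\theta_j}\subset E+1_HV_\xi.$$
The right side has dimension at most $k+r$, since its summands share the nonzero vector $1_He_\xi$. By (ii), its dimension must then be $|Z|$. This contradicts the choice of the section. □

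**Proof of Theorem 2:** Take distinct parameters as in Lemma 2.

If $k<|A|$, then $X_1$ is not complete and Lemma 1.2 applies. Condition (D) also fails. Indeed, let $J$ be $A$ with one point added. For any $\eta$, some nonzero $\psi$ on $J$ has a transform vanishing on $\Theta\cup\{\eta\}$, and one of $\pm\psi$ lies in $C_J$.

Let $k\ge|A|$. Then $X_1$ is complete by Lemma 2(i), and (D) implies rigidity by Corollary 3.1. In view of Lemma 3.1, it remains to prove that rigidity implies (D).

Assume rigidity. By Lemma 3.2, some $\chi\in K$ is not balanced. Fix $J$ with $C_J\neq\{0\}$, and fix finitely many nonzero generators of $C_J$. We will find an $\eta$ at which their transforms all have the same strict sign.

We use Farkas' lemma in the following form. If $\langle\psi,f\rangle\ge0$ on $C_J$, then some $F=f+\sum a_se_{\theta_s}$ is zero on $A$ and nonnegative on $J$. If such an $F$ is positive on $J\setminus A$, completeness gives $\langle\psi,f\rangle>0$ for every nonzero $\psi\in C_J$.

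*Case 1: $\chi=\theta_i$.* For some $u\ne0$, the function $f=(u\cdot z)e_{\theta_i}$ satisfies $\langle\psi,f\rangle\ge0$ on $C$. Take $F$ as above, and let $Z$ be its zero set in $J$. On $Z$, the equation $F=0$ is a nontrivial relation among the $k+r$ vectors spanning $E+V_{\theta_i}$. By Lemma 2(i), this space is therefore $\mathbb R^Z$.

Some combination of those vectors equals $1_{Z\setminus A}$ on $Z$. Adding a small positive multiple of it to $F$ gives a function which is zero on $A$ and positive on $J\setminus A$. So there is a $u'$ with $u'\cdot\nabla\hat\psi(\theta_i)>0$ for every generator. Take $\eta=\theta_i+\varepsilon u'$ with $\varepsilon>0$ small.

*Case 2: $\chi\notin\Theta$.* There is a sign $\sigma$ with $\sigma\psi^*(\chi)\ge0$ for all nonzero $\psi\in C$. The limit
$$w(z)=\lim_{\eta\to\chi}e^{\eta\cdot z}/\hat\mu(\eta)\in[0,\infty]$$
exists, because $e^{\eta\cdot z}/(e^{\eta\cdot z}+\hat\mu(\eta))$ belongs to $B$. Since $\sum_A\mu(z)w(z)=1$, the function $w$ is finite and not identically zero on $A$.

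Put $J_0=\{z\in J:w(z)<\infty\}$ and $H=\{z\in J_0:w(z)>0\}$. On the finite set $H$, $\log w$ is a limit of affine functions and is therefore affine. Thus $w=c1_He_\xi$ on $J_0$, for some $c>0$ and $\xi\in\mathbb R^r$.

For nonzero $\psi\in C_{J_0}$,
$$\sigma\langle\psi,w\rangle=\sigma\psi^*(\chi)\langle|\psi|,w\rangle\ge0.$$
So some
$$F=\sigma c1_He_\xi+\sum a_se_{\theta_s}$$
is zero on $A$ and nonnegative on $J_0$.

At least two of the $a_s$ are nonzero. If none were, $w$ would vanish on $A$. If only $a_i$ were, then $\lim e^{\eta\cdot z}=w(z)/w(0)=e^{\theta_i\cdot z}$ on $A$, which would give $\chi=\theta_i$.

Let $Z$ be the zero set of $F$ in $J_0$. By Lemma 2(iii), applied with $H\cap Z$, the map $(a,c,\xi)\mapsto F|_Z$ has a surjective derivative at the present point. It therefore takes the value $\varepsilon1_{Z\setminus A}$ at a nearby point $(a',c',\xi')$, for small $\varepsilon>0$. The new function is zero on $A$ and positive on $J_0\setminus A$, and $c'>0$. With $w'=c'1_He_{\xi'}$, we get
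$$\sigma\langle\psi,w'\rangle>0\qquad\text{for all nonzero }\psi\in C_{J_0}.$$

Put $\eta'=\eta+\xi'-\xi$ and let $\eta\to\chi$. Then $(c'/c)e^{\eta'\cdot z}/\hat\mu(\eta)$ tends to $w'(z)$ on $J_0$ and to $\infty$ on $J\setminus J_0$. For a generator supported by $J_0$, it follows that $\sigma\hat\psi(\eta')>0$ eventually.

Any other generator has a positive entry in $J\setminus J_0$, while its negative entries lie in $A\subset J_0$. For such a generator $\psi^*(\chi)=1$, which forces $\sigma=1$, and again $\hat\psi(\eta')>0$ eventually. There are finitely many generators, so one $\eta'$ serves for all. □

**Remark 1:** We do not know whether the exceptional null set in Theorem 2 is needed among complete experiments satisfying (2). On that set, Lemma 3.1 still gives an exact but less explicit criterion. We also do not know whether $\eta$ can always be chosen independently of $J$.

## Section 5

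A pair of mutually absolutely continuous laws is an exponential family in its log likelihood ratio. Also $\alpha=1$ exactly when $|A|=2$. Theorem 4.1 therefore settles all such dichotomies.

**Corollary 1:** An i.i.d. dichotomy is rigid if and only if its likelihood ratio takes exactly two values.

**Corollary 2:** Repeated Binomial$(N,p)$ sampling, with $k$ values of $p$ in $(0,1)$, is rigid if and only if $k\ge N+1$ for odd $N$, or $k\ge N+2$ for even $N$.

Thus completeness of one observation is enough for odd $N$ and falls one hypothesis short for even $N$. The threshold also depends on more than the size of the support. It is four for $\{0,1,3\}$, and six for $\{0,2,5\}$ and for $\{0,1,\sqrt2\}$.

Whenever $k\ge2\alpha$, every dependent sequence with the given fixed size experiments has the same attainable risks as the i.i.d. sequence in all sequential problems. This is a counterpart, for finite $\Theta$, of the reduction to independent observations in [6, Lemma 5.1].

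**Multinomial Experiments.** Let $A$ consist of $0$ and the $r$ unit vectors, and put $m=r+1$. Then (1) parametrizes all strictly positive laws on $m$ outcomes. So Theorem 4.2 applies to almost every $k\times m$ stochastic matrix. In this setting the number of hypotheses no longer decides the question.

**Corollary 3:** Let $m\ge3$ and $m\le k\le2m-1$. Among $k\times m$ stochastic matrices, the rigid ones and the nonrigid ones both contain sets of positive Lebesgue measure.

**Proof:** For $z\in\mathbb Z^r$ put $z_0=1-z_1-\cdots-z_r$, and let
$$F(z)=\sum_{i=0}^r2^{z_i}-(m+1).$$
For integers $x$ we have $2^x\ge1+x$, with equality only at $0$ and $1$. Hence $F$ is zero on $A$ and positive elsewhere.

Write $F=\sum a_ie_{\theta_i}-(m+1)$. The $m$ coefficients $a_i$ are positive, and $0$ is interior to the convex hull of the $\theta_i$. The matrix $(2^{z_i})$, with $z\in A$, is the identity plus the all-ones matrix, so it is invertible. After a small change of the $\theta_i$, we can therefore adjust the $a_i$ to keep $F=0$ on $A$. Since $F(z)\to\infty$ as $|z|\to\infty$, uniformly under such changes, $F$ stays positive outside $A$.

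Add any $k-m$ further hypotheses. The experiment is complete, and every nonzero $\psi\in C$ satisfies
$$-(m+1)\hat\psi(0)=\langle\psi,F\rangle>0.$$
So (D) holds on an open set of parameters. Condition (2) holds almost everywhere on it, and Corollary 3.1 gives rigidity.

For the other assertion, start with $k$ parameters on a line $\mathbb R\ell$, where $\ell$ has rationally independent coordinates. Here $\alpha=m$, and $X_1$ is complete because $k\geq m$. The proof of Theorem 4.1 shows that every point of $K$ is balanced by alternants. So the finite family $\psi_j$ in the proof of Lemma 3.2 can be taken to consist of alternants.

Each $\psi_j$ spans the kernel of a $k\times(k+1)$ matrix of rank $k$. It therefore varies continuously, with the same support and signs, when the parameters move slightly in $\mathbb R^r$. The functions $\psi_j^*$ then change uniformly little on $K$. Inequality (4) persists with $\delta/2$, so by Taylor's formula all points in small fixed balls around the original parameters remain balanced. Outside these balls both signs persist by compactness. Completeness persists as well, and (2) holds almost everywhere. By Lemma 3.2, almost every nearby experiment is nonrigid. □
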